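# A Direct Proof of Strong Duality for Generator Subadditive Functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In linear programming (LP) a dual vector certifies optimality. In integer programming (IP) the certificate is a subadditive function, which may be difficult even to write down. The main theorem of Klabjan (2002) says that for a feasible set partitioning problem one vector $\alpha$ is enough to encode such a function. This paper proves the theorem by giving $\alpha$ explicitly.

**Definition 1.** *Let $D\subseteq\mathbb{R}^m$ be closed under addition. A function $F:D\to\mathbb{R}$ is subadditive if $F(d+d')\le F(d)+F(d')$ for all $d,d'\in D$.*

Let $A=(a_1,\dots,a_n)\in\mathbb{Z}^{m\times n}$, $b\in\mathbb{Z}^m$, $c\in\mathbb{R}^n$ and $N=\{1,\dots,n\}$. The IP and its subadditive dual, which goes back to Johnson (1973), are

$$
z^{IP}=\inf\{cx: Ax=b,\ x\in\mathbb{Z}^n_+\},\qquad
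\sup\{F(b): F(a_i)\le c_i\ (i\in N),\ F(0)=0,\ F\text{ subadditive}\}. \tag{1}
$$

A dual feasible $F$ with $F(b)=z^{IP}$ is an *optimal subadditive function* (OSF).

Klabjan (2002, Theorem 1) states that for set partitioning some *generator subadditive function* $F_\alpha$ is an OSF, and refers to a technical report for the proof. Klabjan (2007) treats IPs with nonnegative data. Cheung and Moazzez (2016) allow negative entries and continuous variables. Angulo et al. (2024), whose account of these two papers we follow, extend the result to conic programs under additional hypotheses.

Our proof rests on one observation. The function $F_\alpha$ is defined by optimizing over $Ax\le b$, and on this set the penalty $\|b-Ax\|_1$ is linear, so it can be absorbed into $\alpha$. An integer point that violates $Ax=b$ does so by at least one unit, and it remains only to price that unit high enough. For set partitioning the argument takes a few lines and uses no outside result. For any feasible IP (1) with finite value, it shows that one may take

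$$\alpha=y^*+(z^{IP}-z^{LP})\mathbf 1,$$

where $y^*$ is an optimal dual vector of the LP relaxation, $z^{LP}$ is its value, and $\mathbf 1$ is the all-ones vector.

The penalty idea itself is not new. The number $F_\alpha(b)$ is the semi-Lagrangian bound of Beltran et al. (2006), who show for nonnegative data that large multipliers close the duality gap. Monabbati (2014) uses a single common multiplier in facility location. Finite exact penalties for augmented Lagrangians are due to Boland and Eberhard (2015) for bounded pure IPs and to Feizollahi et al. (2017) for mixed IPs. The latter also start from the LP dual vector, and an estimate like our (4) appears in Bhardwaj et al. (2022, Proposition 6). Our contribution is to use this idea in place of the polyhedral proof of the generator theorem.

Section 2 proves the theorem for set partitioning. Sections 2.1 and 2.2, which that proof does not need, cover general and mixed IPs. For comparison, we first recall the existing argument.

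### The Convex Hull Proof

Specialized to (1), the proof of Angulo et al. (2024, Lemma 1 and Theorems 1 and 2) has four steps.

1. Describe $P=\operatorname{conv}\{x\in\mathbb{Z}^n_+:Ax\le b\}$ by finitely many linear inequalities. This takes the Minkowski-Weyl theorem if the set is finite and the theorem of Meyer (1974) in general.
2. Show that $Ax=b$ cuts out a face of $P$, so that the minimum of $cx$ on it is $z^{IP}$.
3. Apply strong duality to this LP, and let $\alpha$ be the multipliers of $Ax=b$.
4. Use the remaining multipliers to bound $F_\alpha(b)$ from below.

None of these steps occurs in the proof below.

## 2 The Generator Subadditive Functions

Consider a feasible set partitioning problem, so that $A$ is a 0/1 matrix and $b=\mathbf 1$. The costs may have any sign. We take the columns to be nonzero, which loses nothing: a zero column with $c_i\ge0$ plays no role, and one with $c_i<0$ makes the dual infeasible. Every $x\in\mathbb{Z}^n_+$ with $Ax\le\mathbf 1$ is then binary.

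For $\alpha\in\mathbb{R}^m$ let $E=\{i\in N:\alpha a_i>c_i\}$, and let $A_E$ consist of the columns indexed by $E$. The generator subadditive function is

$$
F_\alpha(d)=\alpha d-\max\Big\{\sum_{i\in E}(\alpha a_i-c_i)x_i:\ A_Ex\le d,\ x\in\mathbb{Z}^E_+\Big\}. \tag{2}
$$

It is finite on $D=\mathbb{R}^m_+$, where the maximum is over a finite nonempty set. Elsewhere the set is empty. If one puts $F_\alpha=+\infty$ there, the subadditivity inequality below holds on all of $\mathbb{R}^m$.

Klabjan (2002) writes the maximum both with $x$ binary and with $x$ nonnegative integer. The two versions coincide for $0\le d\le\mathbf 1$, hence at $\mathbf 1$ and at every column, so the value computed in Theorem 1 is that of both. Beyond this cube subadditivity requires the integer version: for $A=(1)$, $c=0$, $\alpha=1$ the binary version has $F_\alpha(1)=0$ and $F_\alpha(2)=1$.

Call $x\in\mathbb{Z}^n_+$ *admissible for $d$* if $Ax\le d$. Then

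$$
F_\alpha(d)=\inf\{cx+\alpha(d-Ax):\ x\text{ admissible for }d\}. \tag{3}
$$

Indeed, the objective equals $\alpha d-\sum_{i\in N}(\alpha a_i-c_i)x_i$. Setting $x_i=0$ for $i\notin E$ keeps $x$ admissible and does not increase this objective.

Dual feasibility can be read off from (3). If $x$ is admissible for $d$ and $x'$ for $d'$, then $x+x'$ is admissible for $d+d'$ and the objective values add. Thus $F_\alpha$ is subadditive. Since $x$ is admissible for $Ax$, we have $F_\alpha(Ax)\le cx$. In particular $F_\alpha(a_i)\le c_i$ and $F_\alpha(0)\le0$, while subadditivity gives $F_\alpha(0)\ge0$.

**Theorem 1.** *For a feasible set partitioning problem, let $t=\sum_{i\in N}|c_i|$ and $\alpha=t\mathbf 1$. Then $F_\alpha$ is an OSF, i.e. $F_\alpha(\mathbf 1)=z^{IP}$.*

*Proof.* By (3), $F_\alpha(\mathbf 1)$ is the minimum of $cx+t\,u(x)$ over binary $x$ with $Ax\le\mathbf 1$, where $u(x)$ is the number of rows that $x$ leaves uncovered. The vectors with $u(x)=0$ are exactly the feasible solutions, and the minimum over them is $z^{IP}$. Every other $x$ gives at least $cx+t$. This is at least $z^{IP}$, because the costs of any two binary vectors differ by at most $t$. $\square$

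### 2.1 General Integer Programs

Now let $A$ and $b$ be integral with arbitrary signs. Following Cheung and Moazzez (2016), add to $E$ every column that has a negative entry. If $A\ge0$, this changes nothing. Read the maximum in (2) as a supremum, and let $D$ be the set of all $d\in\mathbb{R}^m$ for which some $x$ is admissible. The set $D$ is closed under addition and contains $0$, the columns, and every feasible right-hand side.

The columns outside $E$ are still nonnegative, so (3) holds as before. So does dual feasibility, provided $F_\alpha>-\infty$ on $D$. The new difficulty is that $cx$ may be unbounded below on the admissible vectors. A shift by an LP dual vector removes it.

**Theorem 2.** *Let the IP in (1) be feasible with $z^{IP}$ finite. Then there is a $y$ with $yA\le c$. For every such $y$ and every $t\ge z^{IP}-yb$, the function $F_\alpha$ with $\alpha=y+t\mathbf 1$ is finite on $D$ and is an OSF.*

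*Proof.* By Farkas' lemma, either $y$ exists or some $v\ge0$ satisfies $Av=0$ and $cv<0$. As $A$ is integral, such a $v$ could be taken integral, and adding its multiples to a feasible solution would give $z^{IP}=-\infty$. So $y$ exists. Every feasible $x$ has $cx\ge yAx=yb$, so $t\ge0$.

For $x$ admissible for $d$, put $s=d-Ax\ge0$. Then

$$
cx+\alpha s\ \ge\ yAx+ys+t\,\mathbf 1s\ =\ yd+t\,\mathbf 1s. \tag{4}
$$

Hence $F_\alpha(d)\ge yd$, and $F_\alpha$ is finite and dual feasible.

Take $d=b$ in (3). The vectors with $s=0$ give the infimum $z^{IP}$. For all others $\mathbf 1s\ge1$ by integrality, so by (4) their objective is at least $yb+t\ge z^{IP}$. $\square$

The choice $y=y^*$ gives the formula in the introduction. There is no need to know $z^{IP}$, since $t=c\bar x-yb$ works for any feasible solution $\bar x$.

The bound on $t$ cannot be lowered in general. Take the set partitioning problem on three rows whose columns are the three pairs, at cost 0, and the three singletons, at cost 1. Here $z^{IP}=1$, $z^{LP}=0$ and $y^*=0$, and $F_{t\mathbf 1}(\mathbf 1)=\min\{t,1\}$ for $t\ge0$.

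Like the original theorem, Theorems 1 and 2 give no bound on $|E|$. Finding an OSF with a small set $E$ is a separate, algorithmic question.

### 2.2 Mixed Integer Programs

Finally, let some of the variables be continuous and nonnegative, in (1), in (2) and in the definition of admissibility. The data $A$ and $b$ remain integral. Rational data reduce to this case after multiplication by a common denominator. The dual constraint for a continuous column is $\limsup_{\delta\downarrow0}F(\delta a_i)/\delta\le c_i$.

Let $G$ be the matrix of continuous columns, and let $\Delta\ge1$ be the largest absolute value of an $m\times m$ minor of $(G,I)$.

**Theorem 3.** *Let the mixed IP be feasible with $z^{IP}$ finite. Then the conclusions of Theorem 2 hold with the bound on $t$ replaced by $t\ge\Delta(z^{IP}-yb)$.*

*Proof.* The existence of $y$, relations (3) and (4), finiteness, subadditivity and $F_\alpha(Ax)\le cx$ follow exactly as before. The last inequality gives all the column constraints, as well as $F_\alpha(b)\le z^{IP}$.

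For the reverse inequality, take $x$ admissible for $b$ and fix its integer coordinates. Minimizing $cx+\alpha s$ over the continuous part $w$ and the slack $s$ is an LP with constraints $Gw+s=r$, $w\ge0$, $s\ge0$, where $r$ is integral. This LP is feasible and by (4) bounded, so it has an optimal basic solution. By Cramer's rule that solution has either $s=0$ or $\mathbf 1s\ge1/\Delta$. In the first case it is feasible for the mixed IP, so its value is at least $z^{IP}$. In the second case (4) shows that its value is at least $yb+t/\Delta\ge z^{IP}$. $\square$
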